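\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\title{\bfseries Exact Thresholds and Convergence Rates for\\ Online Network Tomography with Byzantine Routers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of mean link delays from noisy probes sent along simple paths between monitors. An unknown set of $m$ nodes is Byzantine and can falsify every probe that passes through it. One such node may control most of the measurements, and the null space property behind $\ell_1$ methods then fails for every choice of probes. We determine, for every network and every link, whether the link's delay can be recovered. Whenever any estimator can recover it, so can a fully asynchronous polynomial-time one. It uses a number of paths that is polynomial in $m$ and independent of the size of the network, and its error decays at the optimal order $n^{-1/2}$ in the number of reports. In particular, all links between honest nodes are recoverable if and only if every non-monitor has $2m+3$ disjoint paths to the monitors. With a constant fraction of spare connectivity, the adversaries cost only a constant factor in the error. The proof shows that every identifiable link is determined by four probes, and that five levels of medians over augmenting paths decode up to the information-theoretic limit.
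\end{abstract}

\section{Introduction}
\label{s:intro}

Network tomography infers the internal state of a network from aggregate measurements \cite{vardi}. In delay tomography, monitors send probes to one another, and a server estimates the delay of each link from the end-to-end delays. The method is most useful when the operator cannot inspect the routers, which is also when it has least reason to trust them. A compromised router can delay probes selectively, and thereby hide its own faults or shift the blame to healthy links \cite{zhao,chiu}.

Ganesh et al.\ \cite{ganesh} and Roy et al.\ \cite{roy} treat adversarial tomography as distributed linear estimation. Worker $j$ samples $a_j^\top X$, where $X$ is the vector of link delays and $a_j$ is the indicator of a path. Workers report asynchronously, and some are adversarial. Roy et al.\ prove an $O(n^{-1/2})$ rate for an online $\ell_1$ method under the null space property
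\begin{equation}
\label{e:nsp}
\sum_{j\notin S}|a_j^\top x|>\sum_{j\in S}|a_j^\top x|
\end{equation}
for all $x\ne0$ and all possible sets $S$ of adversarial workers. They obtain \eqref{e:nsp} on an eight-link network with one corrupted path, by assuming that five links have the same mean. The question behind the application remains: \emph{in which networks can link delays be learned when part of the network is compromised, and can they be learned efficiently?}

We answer this question in the standard model where the server may probe any simple path between two monitors \cite{ma}. We keep the asynchronous reporting of \cite{roy}, but place the adversary in the network. It owns $m$ nodes and controls every worker whose path meets one of them. Repeating a probe offers no protection against such an adversary, and the number of corrupted workers is not bounded in terms of $m$. Earlier work relevant to this problem is of three kinds: \emph{convex decoding}, \emph{combinatorial decoding}, and \emph{graph-theoretic tomography}.

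Convex decoders \cite{fawzi,ganesh,roy} are efficient, but rely on conditions like \eqref{e:nsp}. If $x$ is the indicator of a link at a Byzantine node, then the left side of \eqref{e:nsp} is zero, whichever paths are probed. Section~\ref{s:illustrations} shows that $\ell_1$ minimization can also fail on honest links that are recoverable.

Combinatorial decoders search over the possible adversarial sets. They reach the information-theoretic limit, which follows a familiar rule: a quantity survives $m$ corruptions exactly when it survives $2m$ erasures \cite{fawzi,halder}. Halder et al.\ \cite{halder} use this rule to describe all that can be recovered with an arbitrary sensing matrix, and prove that computing the recoverable subspace is NP-hard. Decoding is NP-hard in general as well \cite{mao}. In our setting, a direct use of the rule involves about $|V|^{2m}$ node sets, each with its own probes.

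Graph-theoretic tomography has mostly assumed truthful measurements. Ma et al.\ \cite{ma} show that all links are identifiable exactly when an extended graph is $3$-connected, and in \cite{ma2} they find the identifiable links of any network. Extensions to link failures \cite{tati,ren} handle probes that are lost, but not probes that are falsified. Cryptographic protocols can localize a misbehaving router on a path, but need the participation of the intermediate routers \cite{barak}. To our knowledge, no efficient method was known that tolerates the largest possible number of Byzantine nodes in an arbitrary network.

\textbf{Key contributions}: We show that Byzantine tomography has no gap between what is possible and what is possible in polynomial time (Theorem~\ref{thm:main}). Given a network, a link and $m$, our algorithm either proves that no estimator can recover the link or produces $O(m^6)$ probes and an online estimator that does. The error is $\mathrm{poly}(m)\,\sigma/\sqrt n$, where $\sigma^2$ bounds the variance of a probe. With spare connectivity it is $O(\sigma/\sqrt n)$, which matches our lower bound. For the whole network, the threshold is $2m+3$ disjoint paths (Corollary~\ref{cor:all}), a counterpart of Dolev's $2m+1$ for reliable communication \cite{dolev}. The erasure rule and \cite{ma} already suggest this number; our contribution is to attain it efficiently, and to do the same for each link of any network. A central step, of interest even without adversaries, is that every identifiable link is half of a signed sum of at most four probes (Lemma~\ref{lem:four}). Section~\ref{s:beyond} treats Byzantine links and trusted nodes.

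We borrow several ideas. Nested medians go back to Siegel \cite{siegel}, and recursive voting is classical in fault tolerance \cite{hirt}. The median of means is from \cite{nemirovsky}. Identity \eqref{e:cross} is the cross-link identity of \cite{ma}. The path chosen in the proof of Lemma~\ref{lem:four} follows Tutte's argument for non-separating cycles \cite{tutte}, which also play a part in \cite{ma}.

\section{Setup and Main Result}
\label{s:setup}

This section describes the model and the estimator, and then states our guarantees.

\textbf{Goal and Setup:} The network is a connected simple graph $G=(V,E)$ with a nonempty set $M\subseteq V$ of monitors. The mean link delays form an unknown vector $\mu\in\bR^E$. A \emph{probe} is a simple path $\pi$ whose ends are two distinct monitors, and $a_\pi\in\{0,1\}^E$ is its indicator. The server ties each of its $N$ workers to a probe. At each iteration, one worker is chosen uniformly at random and reports a number.

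A fixed, unknown set $F\subseteq V$ with $|F|\le m$ is Byzantine. It may contain monitors. A worker is \emph{honest} if its probe avoids $F$. The other workers report arbitrary values, which may depend on everything else in the system.

Fix a link $e=uv$. If $u$ or $v$ is Byzantine, then no honest probe uses $e$. We therefore call $e$ \emph{$m$-recoverable} if some estimator converges in probability to $\mu(e)$ for every $\mu$, every $F\subseteq V\setminus\{u,v\}$ with $|F|\le m$, and every attack. In this definition, the estimator may choose probes adaptively and use unlimited computation.

Let $\one_e$ be the indicator of $e$. We say that $e$ is \emph{identifiable} in a subgraph $H$ if $\one_e$ lies in the span of the vectors $a_\pi$ with $\pi\subseteq H$. We assume $\cB_1$ below throughout, while $\cB_2$ is a property of $e$.
\begin{enumerate}
\item[$\cB_1$.] \textbf{\emph{Honest reports}}: Honest reports are independent. A report for probe $\pi$ has mean $a_\pi^\top\mu$ and variance at most $\sigma^2$.
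\item[$\cB_2$.] \textbf{\emph{Robust identifiability}}: $e$ is identifiable in $G-D$ for every $D\subseteq V\setminus\{u,v\}$ with $|D|\le2m$.
\end{enumerate}
Assumption $\cB_1$ covers independent samples of $a_\pi^\top X$ with $\bE X=\mu$, as in \cite{roy}. It also allows measurement noise.

For a subgraph $H$, let $H^+$ be obtained by adding a vertex $r$ adjacent to all monitors of $H$. Probes in $H$ correspond to cycles through $r$ in $H^+$, and we identify the two. If $u\notin M$, a \emph{$j$-fan from $u$} in $H$ consists of $j$ paths from $u$ to $r$ in $H^+-v$ that pairwise share only their ends. Fans from $v$ are defined in the same way and avoid $u$. Let $\kappa=\kappa(e)$ be the largest $j$ such that each non-monitor end of $e$ has a $j$-fan in $G$. We set $\kappa=\infty$ if both ends are monitors.

\textbf{Algorithm:} A \emph{certificate} for $e$ is a list of at most four probes $\pi_i$, with signs $s_i\in\{-1,1\}$, such that
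\[
\sum_i s_i\,a_{\pi_i}=2\cdot\one_e .
\]
A \emph{voting tree} is a rooted tree whose nodes are labelled by subsets of $V$. The root has label $\{u,v\}$, and the label of a child contains that of its parent. A leaf with label $T$ carries a certificate whose probes lie in the induced subgraph $G[T]$. Algorithm~\ref{alg:main} evaluates such a tree online. Each report changes the values along only one path from a leaf to the root.

\begin{algorithm}[t]
\caption{Online estimation of $\mu(e)$}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} a voting tree and an odd integer $b$
\State Assign $b$ new workers to each probe of each leaf; let $N$ be the total number
\State Set $y(j)=0$ and $n(j)=0$ for every worker $j$
\For{$n=1,2,\dots$}
\State A uniformly random worker $i$ reports a value $Y_n$
\State $n(i)\gets n(i)+1$ and $y(i)\gets y(i)+(Y_n-y(i))/n(i)$
\State The value of a probe is the median of $y(j)$ over its $b$ workers
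\State The value of a leaf is half the signed sum of the values of its probes
\State The value of an internal node is the median of the values of its children
\State Output the value $x_n$ of the root
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Main results}: We may assume $m\le|V|$. ``Polynomial time'' means polynomial in $|V|$, with an exponent that does not depend on $m$.

\begin{theorem}
\label{thm:main}
Let $e$ be any link of any network, let $m\ge0$, and let $\delta\in(0,1)$.
\begin{enumerate}
\item (Exact threshold) The link $e$ is $m$-recoverable if and only if $\cB_2$ holds. This is the case if $\kappa\ge2m+3$, and is not if $\kappa\le2m+1$. In all cases, it can be decided in polynomial time.

\item (Efficient recovery up to the threshold) If $e$ is $m$-recoverable, then a voting tree with the following property can be built deterministically in polynomial time. It has depth at most $5$ and at most $(2m+1)^6$ leaves. Run Algorithm~\ref{alg:main} on it with the least odd $b\ge8\ln(8(2m+1)^6/\delta)$, so that $N\le4b(2m+1)^6$. Then, for every $F\subseteq V\setminus\{u,v\}$ with $|F|\le m$ and every attack, $x_n\to\mu(e)$ almost surely, and
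\begin{equation}
\label{e:rate}
\bP\Big\{|x_n-\mu(e)|>4\sigma\sqrt{2N/n}\Big\}\le\delta
\qquad\text{for all } n\ge8N\ln(2N/\delta).
\end{equation}

\item (Spare connectivity) Suppose $2m+3\le\kappa<\infty$, and let $\gamma:=1-2m/(\kappa-2)$. There is an efficiently samplable random voting tree, and a choice of $b$, with
\[
N=O\big(\gamma^{-10}\ln^5(2/\gamma)\ln(2/\delta)\big),
\]
such that \eqref{e:rate} holds for every $F$ as above that is chosen independently of the tree.

\item (Lower bound) Suppose $2m+2\le\kappa<\infty$. For every estimator $\hat x_n$ that uses $n$ reports from adaptively chosen probes, there are a vector $\mu$, a set $F$ as above, and an attack such that, with Gaussian honest reports of variance $\sigma^2$,
\[
\bP\Big\{|\hat x_n-\mu(e)|\ge\frac{\kappa-m}{\kappa-2m}\cdot\frac{\sigma}{8\sqrt n}\Big\}\ge\frac14 .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:all}
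All links are $m$-recoverable if and only if every non-monitor has $2m+3$ paths to distinct monitors that pairwise share only their first vertex. In that case, the delays of all links between honest nodes can be estimated in polynomial time, at rate $n^{-1/2}$, from at most $4(2m+1)^6|E|$ probing paths.
\end{corollary}

\begin{remark}
\textbf{(On the rates)}: The size of the network enters the error bounds only through $\sigma$. If $\gamma$ is bounded away from zero, Statements~3 and~4 show that the optimal error at constant confidence is $\Theta(\sigma/\sqrt n)$, for every link and every $m$. When $\kappa\le2m+3$, a factor of order $m$ is unavoidable, while Statement~2 gives a factor $O(m^3\sqrt{\ln m})$. We have not closed this polynomial gap. If one end of $e$ is a monitor, our tree has only $(2m+1)^2$ leaves, and the gap shrinks to $O(\sqrt{\ln m})$.
\end{remark}

\begin{remark}
\textbf{(The boundary case)}: When $\kappa=2m+2$, both outcomes occur; see Section~\ref{s:illustrations}. Here a vote over disjoint paths can end in a tie, and Section~\ref{s:trees} shows how to break it.
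\end{remark}

\begin{remark}
\textbf{(Monitor placement)}: Finding a smallest set $M$ that meets the condition of Corollary~\ref{cor:all} is a source location problem with a uniform connectivity requirement. It is solvable in polynomial time \cite{nagamochi}.
\end{remark}

\section{Proof of Main Result}
\label{s:proof}

Section~\ref{s:rates} reduces Statements~1--3 to two results about graphs, which are proved in Sections~\ref{s:four} and~\ref{s:trees}. Section~\ref{s:lower} proves Statement~4.

\subsection{From Voting Trees to Convergence Rates}
\label{s:rates}

Call a node of a voting tree \emph{clean} if its label avoids $F$. The root is clean, and all workers of a clean leaf are honest. The tree is \emph{$m$-safe} if, for every $F\subseteq V\setminus\{u,v\}$ with $|F|\le m$, more than half of the children of each clean internal node are clean.

\begin{theorem}
\label{thm:trees}
\begin{enumerate}
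\item[(a)] In polynomial time, one can find either a set $D$ that violates $\cB_2$, or an $m$-safe voting tree with depth at most $5$ and at most $(2m+1)^6$ leaves.
\item[(b)] If $3\le\kappa<\infty$, one can find in polynomial time a voting tree in which every internal node has $\kappa-2$ children, whose labels are pairwise disjoint outside the label of their parent. All leaves have the same depth, at most $5$, and the same number of probes.
\end{enumerate}
\end{theorem}

The certificates at the leaves come from the next lemma. When neither end of $e$ is a monitor, a \emph{$j$-fan from $e$} consists of $j$ paths from $\{u,v\}$ to $r$, no two of which share a vertex outside $\{u,v,r\}$. A \emph{null vector} for $H$ is an $h\in\bR^E$ with $h(e)=1$ and $a_\pi^\top h=0$ for all probes $\pi\subseteq H$. By linear algebra, one exists exactly when $e$ is not identifiable in $H$.

\begin{lemma}[Four probes suffice]
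\label{lem:four}
Let $H$ be a subgraph that contains $e$.
\begin{enumerate}
\item[(i)] If a non-monitor end of $e$ has no $2$-fan in $H$, then $e$ is not identifiable in $H$.
\item[(ii)] In polynomial time, one can find either a certificate in $H$ or a null vector for $H$.
\item[(iii)] A certificate exists if each non-monitor end of $e$ has a $2$-fan and, in case neither end is a monitor, there is also a $3$-fan from $e$.
\end{enumerate}
\end{lemma}

We postpone both proofs, and first derive the main results from them.

\begin{proof}[Proof of Statement~2 in Theorem~\ref{thm:main}]
We prove the guarantees for any $m$-safe tree with at most $(2m+1)^6$ leaves. The proof of Statement~1 below shows that Theorem~\ref{thm:trees}(a) returns such a tree whenever $e$ is $m$-recoverable.

Suppose the value of every probe $\pi$ at a clean leaf is within $\varepsilon$ of $a_\pi^\top\mu$. Then every clean leaf is within $2\varepsilon$ of $\mu(e)$. If more than half of a list of numbers lie in an interval, so does their median. By induction from the leaves, every clean node is within $2\varepsilon$ of $\mu(e)$, and hence $|x_n-\mu(e)|\le2\varepsilon$. Almost sure convergence now follows from the strong law of large numbers.

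For \eqref{e:rate}, let $\varepsilon:=2\sigma\sqrt{2N/n}$. By the Chernoff bound, all workers report at least $n/(2N)$ times, except with probability $N\exp(-n/(8N))\le\delta/2$. Condition on such a sequence of activations. By Chebyshev's inequality, an honest $y(j)$ is off by more than $\varepsilon$ with probability at most $1/4$. By Hoeffding's inequality, the median of $b$ such averages is off by more than $\varepsilon$ with probability at most $\exp(-b/8)$. A union bound over at most $4(2m+1)^6$ probes contributes a further $\delta/2$.
\end{proof}

\begin{proof}[Proof of Statement~1 in Theorem~\ref{thm:main}]
Suppose $D$ violates $\cB_2$, and let $h$ be a null vector for $G-D$. Split $D$ into sets $F_0$ and $F_1$ of size at most $m$, and fix $\mu$ and $\theta>0$. Let probe $\pi$ return samples of $\cN(a_\pi^\top(\mu+\theta h),\sigma^2)$ if it meets $F_0$, and of $\cN(a_\pi^\top\mu,\sigma^2)$ otherwise. These reports are consistent with mean $\mu$ and $F=F_0$. They are also consistent with mean $\mu+\theta h$ and $F=F_1$, because $a_\pi^\top h=0$ when $\pi$ avoids $D$. The two means differ by $\theta$ on $e$, so $e$ is not $m$-recoverable.

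Now run the algorithm of Theorem~\ref{thm:trees}(a). If it returns $D$, then $\cB_2$ fails and $e$ is not $m$-recoverable. If it returns a tree, then $e$ is $m$-recoverable by the preceding proof, so $\cB_2$ holds. This gives the equivalence and the decision procedure.

If $\kappa\ge2m+3$, each non-monitor end keeps a $3$-fan after $2m$ deletions, and Lemma~\ref{lem:four}(iii) gives $\cB_2$. If $\kappa\le2m+1$, then by Menger's theorem at most $2m+1$ vertices separate a non-monitor end of $e$ from $r$ once the other end is removed. Deleting $2m$ of them, or all if there are fewer, leaves no $2$-fan. So $\cB_2$ fails by Lemma~\ref{lem:four}(i).
\end{proof}

\begin{proof}[Proof of Statement~3 in Theorem~\ref{thm:main}]
Let $b$, $\ell$ and $\ell_0$ be the least odd integers with
\[
b\ge8\ln(16/\gamma),\qquad \ell\ge8\gamma^{-2}\ln(4/\gamma),\qquad \ell_0\ge8\gamma^{-2}\ln(2/\delta).
\]
Subsample the tree of Theorem~\ref{thm:trees}(b) from the top down. Draw $\ell_0$ children at the root and $\ell$ children at each internal node drawn thereafter, uniformly and independently. Repeated draws count as different nodes. Then $N$ is not random, and $N\le4b\ell_0\ell^4$, as claimed. A child drawn at a clean node fails to be clean with probability at most $m/(\kappa-2)=(1-\gamma)/2$.

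Define $\varepsilon$ and condition on the activations as in the proof of Statement~2. Call a leaf \emph{good} if it is clean and all its probes are accurate to within $\varepsilon$. Call an internal node good if it is clean and most of its children are good. Every good node is within $2\varepsilon$ of $\mu(e)$, whatever the adversary reports.

A clean leaf fails to be good with probability at most $4\exp(-b/8)\le\gamma/4$. Suppose the same bound holds for the clean nodes at some depth. The children of a clean node one level higher then fail to be good independently, each with probability at most $1/2-\gamma/4$. By Hoeffding's inequality, that node fails to be good with probability at most $\exp(-\ell\gamma^2/8)\le\gamma/4$. At the root, the bound is $\exp(-\ell_0\gamma^2/8)\le\delta/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Suppose the condition holds. Fix $e=uv$ and delete at most $2m$ other vertices. Each non-monitor end keeps three paths to $r$. At most one of them contains the other end, so a $2$-fan remains. If neither end is a monitor, the three paths from $u$ also give a $3$-fan from $e$, after a path through $v$ is shortened to start at $v$. Lemma~\ref{lem:four}(iii) gives $\cB_2$, and Statement~2 applies to every link.

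Otherwise, a set $C$ of at most $2m+2$ vertices separates some non-monitor from $r$. Let $K$ be its component in $G^+-C$. Since $G$ is connected and $K$ has no monitor, there is a link $uv$ with $u\in C$ and $v\in K$. This link has $\kappa\le2m+1$.
\end{proof}

\subsection{Four Probes Suffice}
\label{s:four}

We add and subtract paths as indicator vectors, ignoring the edges at $r$. Let $P_1,P_2$ be paths from $u$ to $r$, and let $Q_1,Q_2$ be paths from $v$ to $r$. Then
\begin{equation}
\label{e:cross}
(P_1+e+Q_2)+(P_2+e+Q_1)-(P_1+P_2)-(Q_1+Q_2)=2e.
\end{equation}
This is a certificate whenever all four bracketed terms are cycles.

\begin{proof}[Proof of Lemma~\ref{lem:four}]
For (i), suppose $v\notin M$ has no $2$-fan. By Menger's theorem, a set $C$ of at most one vertex separates $v$ from $r$ in $H^+-u$. Let $K$ be the component of $v$ in $H^+-u-C$, and put
\begin{equation}
\label{e:h}
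h:=\begin{cases}
+1&\text{on links between $u$ and $K$,}\\
-1&\text{on links between $C$ and $K$,}\\
0&\text{elsewhere.}
\end{cases}
\end{equation}
A probe that meets $K$ crosses it once, between $u$ and $C$. So $h$ is a null vector.

For (ii) and (iii), we may now assume that the $2$-fans exist. If both ends are monitors, then $e+e$ is a certificate. If only $u$ is a monitor and $Q_1,Q_2$ is a fan from $v$, then $(e+Q_1)+(e+Q_2)-(Q_1+Q_2)$ is a certificate. So assume that neither end is a monitor.

\smallskip
\emph{Step 1: Removing detours.} Delete the components of $H^+-\{u,v\}$ that do not contain $r$. This destroys no fan. A probe can use such a component only as a detour from $u$ to $v$ in place of $e$. Hence a null vector for the smaller graph extends to $H$, with value $1$ on the links from $u$ to the deleted components and $0$ on the other deleted links. We may thus assume that $H^+-\{u,v\}$ is connected.

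If $H-e$ has no path from $u$ to $v$, then the two fans meet only at $r$, and \eqref{e:cross} is a certificate.

\smallskip
\emph{Step 2: Choosing a path.} Otherwise, let $Z$ be a path from $u$ to $v$ in $H-e$, and let $B$ be the vertex set of the component of $r$ in $H^+-V(Z)$. Call a vertex of $Z$ an \emph{attachment} if it has a neighbour in $B$. No other vertex outside $B$ has a neighbour in $B$. Put $H':=H^+-B-e$.

If a path from $u$ to $v$ in $H'$ avoids some attachment, replace $Z$ by that path. The new $B$ contains the old one and the avoided attachment. After at most $|V|$ replacements,
\begin{equation}
\label{e:star}
\text{every attachment lies on every path from $u$ to $v$ in $H'$.}
\end{equation}
Since $Z$ has an interior vertex and $H^+-\{u,v\}$ is connected, there is an attachment other than $u$ and $v$.

We claim that $u$ is an attachment. If not, each of the two paths of a fan from $u$ reaches an attachment before entering $B$. Let $t_1\ne t_2$ be the first attachments on these paths, with $t_1$ before $t_2$ on $Z$. Follow the second path to $t_2$, and then follow $Z$ to $v$. This walk lies in $H'$ and avoids $t_1$, contradicting \eqref{e:star}. Likewise, $v$ is an attachment.

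\smallskip
\emph{Step 3: Gates.} An \emph{access path} of an attachment $z$ is a path from $r$ to $z$ whose other vertices lie in $B$. The vertices common to all access paths of $z$ occur in the same order on each of them. The first one after $r$, which may be $z$ itself, is the \emph{gate} of $z$.

If $x\in B$ is such a common vertex, then the common vertices between $r$ and $x$ are exactly those that separate $x$ from $r$ in $H^+[B]$. So if a vertex $x\ne r$ lies on all access paths of two different attachments, their gates coincide. By Menger's theorem, two attachments with different gates therefore have access paths that meet only at $r$.

Let $c_u$ and $c_v$ be the gates of $u$ and $v$. Suppose some attachment $z$ has a gate outside $\{c_u,c_v\}$. Take access paths $U,W$ of $u,z$ that meet only at $r$, and access paths $U',W'$ of $v,z$ that meet only at $r$. Let $\alpha$ and $\beta$ be the parts of $Z$ from $u$ to $z$ and from $z$ to $v$. Then
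\begin{equation}
\label{e:triangle}
(U+e+\beta+W)-(U+\alpha+W)+(U'+e+\alpha+W')-(U'+\beta+W')=2e,
\end{equation}
and all four terms are cycles through $r$. This is a certificate.

\smallskip
\emph{Step 4: Only two gates.} Now suppose that every gate is $c_u$ or $c_v$. We claim that $c_u\ne c_v$, and that each is the gate of an attachment other than $u$ and $v$.

By symmetry, assume that the interior attachment found in Step~2 has gate $c_u$. Then $c_u\in B$. Both paths of a fan from $u$ end with access paths of attachments other than $v$, and they cannot both contain $c_u$. So $c_v\ne c_u$, and $c_v$ is the gate of an attachment other than $v$. That attachment is not $u$, whose gate is $c_u$. This proves the claim, and shows that $c_v\in B$ too.

Let $B_u$ consist of $c_u$ and the vertices that $c_u$ separates from $r$ in $H^+[B]$, and define $B_v$ similarly. These sets are connected. They are also disjoint, since otherwise one of the two gates would separate the other from $r$, and the latter would not be a gate. An attachment with gate $c_u$ has all its neighbours from $B$ in $B_u$, and $c_u$ is the only vertex of $B_u$ with neighbours in $B\setminus B_u$. The same holds for $c_v$ and $B_v$.

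Take access paths of $u$ and $v$ that meet only at $r$, and cut them at $c_u$ and $c_v$. By extending these two pieces inside $B_u$ and $B_v$, we obtain an access path $W_z$ for every attachment $z$. Two of these meet only at $r$ whenever their gates differ.

Going along $Z$ from $u$, let $q$ be the first attachment with gate $c_v$, and let $p$ be the last attachment with gate $c_u$. Both are interior vertices of $Z$. If $q$ comes before $p$, set
\[
P_1=W_u,\qquad P_2=Z[u,q]+W_q,\qquad Q_1=Z[v,p]+W_p,\qquad Q_2=W_v .
\]
The segments $Z[u,q]$ and $Z[v,p]$ are disjoint, and each term of \eqref{e:cross} combines access paths with different gates. So \eqref{e:cross} is a certificate.

\smallskip
\emph{Step 5: The obstruction.} It remains to treat the case where $p$ comes before $q$. Then the attachments in $Z[u,p]$ have gate $c_u$, those in $Z[q,v]$ have gate $c_v$, and there are no others. Define
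\begin{align*}
J&:=V(H')\cup(B_u\setminus\{c_u\})\cup(B_v\setminus\{c_v\}),\\
S_u&:=(B_u\setminus\{c_u\})\cup\{p\}\cup(\text{the component of $u$ in }H'-p),\\
S_v&:=(B_v\setminus\{c_v\})\cup\{q\}\cup(\text{the component of $v$ in }H'-q).
\end{align*}
By \eqref{e:star}, $S_u$ and $S_v$ are disjoint subsets of $J$, and they contain $Z[u,p]$ and $Z[q,v]$, respectively. Step~4 gives the following facts.
\begin{itemize}
\item Every edge that leaves $J$ joins $S_u$ to $c_u$, or $S_v$ to $c_v$.
\item Within $J$, the only edges that leave $S_u$ are $e$ and edges at $p$. The only edges that leave $S_v$ are $e$ and edges at $q$.
\end{itemize}
Let $h$ be $+1$ on the links between $S_u$ and $J\setminus S_u$, be $-1$ on the links between $c_u$ and $S_u$, and be $0$ elsewhere. Then $h(e)=1$.

A probe that meets $J$ crosses it exactly once, say from $c_u$ to $c_v$. It therefore uses one link of value $-1$. Its part in $J$ starts in $S_u$ and ends in $S_v$, so it uses an odd number of links of value $+1$, and at most three. If it used three, it would first leave $S_u$ along $e$, and later enter and leave $S_u$ at $p$. It would then have to leave $S_v$ before $p$ and return to $S_v$ after $p$, both times through $q$. This is impossible for a simple path. So it uses exactly one such link, and $h$ is a null vector.

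All steps need only graph searches and maximum flows, which proves (ii). When the $2$-fans exist, a null vector arises only in Step~5. There, $\{c_u,c_v\}$ separates $\{u,v\}$ from $r$, so there is no $3$-fan from $e$. This proves (iii).
\end{proof}

\subsection{Construction of the Voting Trees}
\label{s:trees}

A single vote among disjoint certificates cannot reach the threshold, since each certificate uses at least two paths of a fan. We therefore build the fans of Lemma~\ref{lem:four}(iii) one augmenting path at a time, and vote on each augmentation. The children of a node may overlap freely inside its label, because only the votes at clean nodes matter.

\begin{lemma}
\label{lem:augment}
Let $\{u,v\}\subseteq T\subseteq V$ and $U\subseteq V\setminus T$. Suppose $G[T]$ contains a $j$-fan from $s$, where $s$ is $u$, $v$ or $e$. For any $t\ge1$, one can find in time polynomial in $|V|$ and $t$ either
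\begin{enumerate}
\item[(a)] sets $T_1,\dots,T_t\supseteq T$ such that each $G[T_i]$ contains a $(j+1)$-fan from $s$, and each vertex of $U$ lies in at most one $T_i$; or
\item[(b)] a set $D\subseteq U$ with $|D|<t$ such that $G-D$ has no $(j+1)$-fan from $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $s$ is an end of $e$, delete the other end from $G^+$. If $s=e$, contract $e$ to a vertex $s$. Split each vertex $x\ne s,r$ into an arc $x^-x^+$ of capacity one, and write $s^\pm=s$ and $r^\pm=r$. Replace each edge $xy$ by arcs $x^+y^-$ and $y^+x^-$ of infinite capacity. The given fan is a flow of value $j$ from $s$ to $r$. Let $\cR$ be its residual digraph.

For $D\subseteq V\setminus T$, the graph $G-D$ has a $(j+1)$-fan exactly when $\cR$ has a path from $s$ to $r$ that avoids the arcs $x^-x^+$ with $x\in D$. Adding the vertices underlying such a path to $T$ gives a set that induces a $(j+1)$-fan. Since a vertex $x\notin T$ carries no flow, the path touches $x^-$ or $x^+$ only if it uses the arc $x^-x^+$.

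Now give capacity one to the arcs $x^-x^+$ of $\cR$ with $x\in U$, and infinite capacity to all its other arcs. An integral flow of value $t$ decomposes into $t$ paths, which give (a). A cut of capacity less than $t$ gives (b).
\end{proof}

The next lemma supplies the tie-breaking vote in the boundary case.

\begin{lemma}
\label{lem:tie}
Suppose $u,v\notin M$ and $\kappa\ge2m+2$. Let $G[T]$ contain $e$ and $2$-fans from both $u$ and $v$. In polynomial time, one can find either a set $D$ that violates $\cB_2$, or a list of $2m\lambda+1$ supersets of $T$, with $\lambda\in\{1,2m+1\}$, such that each induces a subgraph with a certificate and each vertex outside $T$ lies in at most $\lambda$ of them.
\end{lemma}

\begin{proof}
The fan from $u$ is also a $2$-fan from $e$. Apply Lemma~\ref{lem:augment} to it with $s=e$, $U=V\setminus T$ and $t=2m+1$. In case (a), we are done with $\lambda=1$, by Lemma~\ref{lem:four}(iii).

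Otherwise, a minimum cut of $\cR$, with the capacities used in that proof, has at most $2m$ arcs. It has exactly $2m$, since deleting fewer than $2m$ vertices leaves a $3$-fan from $u$. Let $\Sigma$ be the smallest source side of a minimum cut. It is contained in the source side of every minimum cut. Let $D$ be the set of $2m$ vertices whose arcs leave $\Sigma$ in $\cR$, and put
\[
I:=\{u,v\}\cup\{x:x^+\in\Sigma\}.
\]
No other residual arc leaves $\Sigma$. So in the split network of $G-D$, exactly two arcs leave $\Sigma$, one on each path of the fan. Let $c$ and $c'$ be the corresponding vertices. They are the only neighbours of $I$ in $(G-D)^+$, and the parts of the fan from $c$ and $c'$ to $r$ avoid $I$.

Run Lemma~\ref{lem:four}(ii) on $G-D$. If it finds a null vector, return $D$. Otherwise it finds a certificate, which we move into $G[T\cup I]$ as follows. Each of its probes that meets $I$ crosses $I$ once, between $c$ and $c'$. Keep only these segments. Restricting the certificate to the links with an end in $I$ shows that their signed sum is $2\cdot\one_e$. Summing over the links between $c$ and $I$ shows that their signs add up to zero. Now complete each segment to a probe by the parts of the fan from $c$ and $c'$ to $r$. The added parts cancel, so we get a certificate in $G[T\cup I]$.

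The set $T\cup I$ will be one member of the list, and we must make room for it. If $x\in I\setminus T$, then $x^+\in\Sigma$, so the arc $x^-x^+$ belongs to no minimum cut. Give these arcs capacity $2m$, give the arcs of the other vertices outside $T$ capacity $2m+1$, and keep the remaining capacities infinite. A finite cut with an arc of the first kind has at least $2m+1$ arcs. Any other finite cut has at least $2m$ arcs, all of the second kind. Every cut thus has capacity at least $2m(2m+1)$.

Decompose an integral flow of that value into $2m(2m+1)$ paths. Each gives a superset of $T$ that induces a $3$-fan from $e$, and hence a certificate. Together with $T\cup I$, these are $2m(2m+1)+1$ sets, and every vertex outside $T$ lies in at most $2m+1$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
If both ends of $e$ are monitors, a single leaf suffices. If $\kappa\le2m+1$, Menger's theorem and Lemma~\ref{lem:four}(i) give a set $D$ that violates $\cB_2$. So, for (a), assume $2m+2\le\kappa<\infty$.

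Start from the root $\{u,v\}$. For each non-monitor end $s$ of $e$, add two levels, one with $j=0$ and one with $j=1$. The children of a node with label $T$ are given by Lemma~\ref{lem:augment}, with $U=V\setminus T$ and $t=2m+1$. Case (b) of that lemma cannot occur, because a $2$-fan survives any $2m$ deletions. At a clean node, at most $m$ of the $2m+1$ children fail to be clean.

If one end of $e$ is a monitor, the nodes at depth two have certificates by Lemma~\ref{lem:four}(iii), and we stop. Otherwise, apply Lemma~\ref{lem:tie} at each node of depth four. If it ever returns a set $D$, output that set. If not, use its lists as the fifth level. At a clean node of depth four, at most $m\lambda$ of the $2m\lambda+1$ children fail to be clean. The tree is therefore $m$-safe. It has at most $(2m+1)^4(2m(2m+1)+1)\le(2m+1)^6$ leaves.

For (b), use Lemma~\ref{lem:augment} with $t=\kappa-2$ at every level, taking $s=e$ and $j=2$ at the fifth. Its case (b) never occurs, since deleting fewer than $\kappa-2$ vertices leaves a $3$-fan from each non-monitor end. The certificates from Lemma~\ref{lem:four} have three probes if one end is a monitor, and four otherwise.
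\end{proof}

\subsection{Lower Bound}
\label{s:lower}

\begin{proof}[Proof of Statement~4 in Theorem~\ref{thm:main}]
We use Le Cam's two-point method. Suppose the values of $\mu(e)$ in two scenarios differ by $\theta$, and the Kullback--Leibler divergence between their transcripts is at most $1/2$. By Pinsker's inequality, any estimator then errs by at least $\theta/2$ with probability at least $1/4$ in one of them. We take zero as the base mean; any other vector would do.

Let $\rho:=(\kappa-2m)/(\kappa-m)$. If $\rho>1/4$, compare $\mu=0$ with $\mu=\theta\one_e$, where $\theta=\sigma/\sqrt n$ and $F=\emptyset$. The divergence is at most $1/2$, and $\theta/2\ge\sigma/(8\rho\sqrt n)$.

Now let $\rho\le1/4$. Say that $\kappa$ is attained at $v$. Let $C$ be a set of $\kappa$ vertices that separates $v$ from $r$ in $G^+-u$, let $K$ be the component of $v$ in $G^+-u-C$, and define $h$ by \eqref{e:h}. A crossing of $K$ contributes $0$ to $a_\pi^\top h$ if it joins $u$ to $C$, and $-2$ if it joins two vertices of $C$. So a probe with $j$ vertices in $C$ has $a_\pi^\top h=0$ if $j\le1$, and $|a_\pi^\top h|\le2(j-1)$ otherwise.

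Fix $F_0\subseteq C$ of size $m$. For each $R\subseteq C\setminus F_0$ of size $\kappa-2m$, let $F_R:=C\setminus(F_0\cup R)$, which also has size $m$. Consider the following scenarios, in which all reports are Gaussian with variance $\sigma^2$.
\begin{itemize}
\item Under $\bP_0$, we have $\mu=0$ and $F=F_0$. Probes that meet $F_0$ have mean $\theta a_\pi^\top h$, and the rest have mean $0$.
\item Under $\bP_R$, we have $\mu=\theta h$ and $F=F_R$. Probes that meet $F_R$ but not $F_0$ have mean $0$, and the rest have mean $\theta a_\pi^\top h$.
\end{itemize}
These differ only on probes whose vertices in $C$ all lie in $R$. For a fixed probe with $j$ vertices in $C$ and a uniformly random $R$, this event has probability at most $\rho^j$. Let $\pi_t$ be the $t$-th probe chosen. Its law under $\bP_0$ does not depend on $R$, so the chain rule gives
\begin{align*}
\bE_R\,\mathrm{KL}(\bP_0\,\|\,\bP_R)
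&=\sum_{t=1}^n\bE_0\Big[\frac{\theta^2(a_{\pi_t}^\top h)^2}{2\sigma^2}\,\Pr_R\{V(\pi_t)\cap C\subseteq R\}\Big]\\
&\le\frac{2n\theta^2}{\sigma^2}\max_{j\ge2}\,(j-1)^2\rho^j
=\frac{2n\theta^2\rho^2}{\sigma^2},
\end{align*}
where the last step uses $(j-1)^2\le4^{j-2}$. For $\theta=\sigma/(2\rho\sqrt n)$, some $R$ has divergence at most $1/2$. Since $h(e)=1$, the claim follows.
\end{proof}

\section{Illustrations}
\label{s:illustrations}

\textbf{Comparison with $\ell_1$ minimization.} Let $G$ be a star whose $k$ leaves are the monitors, with one worker for each pair of leaves and no noise. Let $\mu=0$, let $m$ leaves be Byzantine, and suppose $k':=k-m$ is even. Let $g$ be $+1$ on half of the honest links, $-1$ on the other half, and $0$ on the rest. The corrupted workers report $a_\pi^\top g$.

The sum of absolute residuals at $g$ is $k'(k'-2)/2$. Any $x$ that is correct on the honest links has residual at least $k'$ on the probes between each Byzantine leaf and the honest leaves, and so at least $mk'$ in total. Hence, if $k<3m+2$, every minimizer of the $\ell_1$ objective of \cite{roy} is wrong on some honest link. Algorithm~\ref{alg:main} recovers all honest links as soon as $k\ge2m+3$.

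\textbf{The boundary case.} Let $H_0$ consist of two triangles $c\,u\,p$ and $c'v\,q$, joined by the links $e=uv$ and $pq$, with monitors $c$ and $c'$. Both ends of $e$ have $2$-fans. However, every probe uses exactly one of $uv,pq$ and exactly one of $cu,cp$. So $\one_{uv}+\one_{pq}-\one_{cu}-\one_{cp}$ is a null vector. Now add $2m$ monitors, each adjacent to both $u$ and $v$. Then $\kappa=2m+2$, and $e$ is not $m$-recoverable.

Next, contract $pq$ to a single vertex $z$. We still have $\kappa=2m+2$, but $e$ becomes $m$-recoverable. After $2m$ deletions, three vertices other than $u,v$ remain. If they include an added monitor, then \eqref{e:cross} applies. Otherwise they are $c,c',z$, and \eqref{e:triangle} reads
\[
(c\,u\,v\,z\,c')-(c\,u\,z\,c')+(c'v\,u\,z\,c)-(c'v\,z\,c)=2e .
\]

\section{Beyond Byzantine Routers}
\label{s:beyond}

An operator may trust its own monitors, or may fear attacks only on links. To cover such cases, let $\cU\subseteq V\cup E$ be any known set of corruptible elements, and let $F\subseteq\cU$ with $|F|\le m\le|\cU|$. A probe is honest if it avoids $F$. A link is now called $m$-recoverable if it can be estimated consistently whenever $F$ contains neither the link nor its ends.

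\subsection{Recovery of All Links}

The whole-network result holds for every $\cU$.

\begin{theorem}
\label{thm:general}
All links are $m$-recoverable if and only if, for every $D\subseteq\cU$ with $|D|\le2m$, each non-isolated non-monitor of $G-D$ has three paths to distinct monitors that pairwise share only their first vertex. This can be decided in polynomial time. When it holds, the conclusion of Statement~2 in Theorem~\ref{thm:main} holds for every link, with at most $(2m+1)^5$ leaves.
\end{theorem}

\begin{proof}
Suppose the condition fails for $D$. Then a set $C$ of at most two vertices separates a non-isolated non-monitor from $r$ in $(G-D)^+$. Let $K$ be its component. If $K$ has a neighbour in $C$, then a link between them is not identifiable in $G-D$, by Lemma~\ref{lem:four}(i). If not, $K$ contains a link that lies on no probe of $G-D$. In both cases, the two-scenario argument for Statement~1 shows that this link is not $m$-recoverable.

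Conversely, suppose the condition holds, and fix $e$. Subdivide each corruptible link other than $e$ by a corruptible vertex, so that only vertices need be considered. Build the levels as in Theorem~\ref{thm:trees}(b), now with $t=2m+1$ and with $U$ the set of corruptible vertices outside $T$. As in the proof of Corollary~\ref{cor:all}, the required fans survive any $2m$ deletions from $U$. So case (b) of Lemma~\ref{lem:augment} never occurs, and every clean node has a majority of clean children. The proof of Statement~2 applies unchanged.

To decide the condition, attempt this construction for every link. It succeeds if the condition holds. If it succeeds, then all links are $m$-recoverable, so the condition holds.
\end{proof}

\subsection{Recovery of a Single Link}

Lemma~\ref{lem:tie} used that the vertices of a separating set are all corruptible. Without this, the single-link question becomes intractable.

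\begin{theorem}
Given $G$, $M$, $\cU$, $m$ and $e$, it is coNP-hard to decide whether $e$ is $m$-recoverable.
\end{theorem}

\begin{proof}
First, $e$ is $m$-recoverable exactly when it is identifiable after the deletion of any $2m$ or fewer elements of $\cU\setminus\{e,u,v\}$. Necessity is as in Statement~1. For sufficiency, sample all probes, and choose a feasible adversarial set $\hat F$ and a vector $x$ that minimize the largest residual over the probes avoiding $\hat F$. Then $a_\pi^\top(x-\mu)\to0$ on the probes that avoid $F\cup\hat F$, and their span contains $\one_e$.

The following problem is NP-hard \cite{dahlhaus}: given a connected graph $\Gamma$, terminals $t_1,t_2,t_3$ and an integer $k$, can the deletion of at most $k$ edges separate the terminals pairwise? We may assume $k=2m$, since adding a new path from $t_1$ to $t_2$ raises the optimum by one.

Take the graph $H_0$ of Section~\ref{s:illustrations}. Subdivide $cu$ by $t_1$ and $c'v$ by $t_2$, attach $\Gamma$ at these two vertices, and make $t_3$ a third monitor. Let $\cU$ be the edge set of $\Gamma$.

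If $D\subseteq\cU$ separates the terminals, then every probe of $G-D$ lies in the subdivided $H_0$, and $e$ is not identifiable. If a path $W$ from $t_1$ to $t_2$ survives in $\Gamma$, then \eqref{e:cross} gives a certificate with
\[
P_1=u\,t_1c,\qquad P_2=u\,p\,q\,c',\qquad Q_1=v\,t_2\,W\,t_1c,\qquad Q_2=v\,q\,c'.
\]
If instead a path from $t_1$ or $t_2$ to $t_3$ survives, then there is a $3$-fan from $e$, and Lemma~\ref{lem:four}(iii) applies. So $e$ is $m$-recoverable exactly when no $2m$ edges separate the terminals.
\end{proof}

\section{Conclusions and Future Directions}

When the server can choose its probes and any node may be Byzantine, every link that is recoverable in principle is recoverable online and in polynomial time. No null space property and no equalities among link means are needed. The rate is optimal in $n$, and is optimal up to a constant factor when there is spare connectivity. Its exact dependence on $m$ at the threshold remains open. Other natural questions are how far probes can be shared among links, and what can be achieved when routing policies restrict the available paths.

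\begin{thebibliography}{99}
\small

\bibitem{barak} B.~Barak, S.~Goldberg, and D.~Xiao. Protocols and lower bounds for failure localization in the Internet. In \emph{EUROCRYPT}, 2008.

\bibitem{chiu} C.-C. Chiu and T.~He. Stealthy DGoS attack: DeGrading of service under the watch of network tomography. In \emph{IEEE INFOCOM}, 2020.

\bibitem{dahlhaus} E.~Dahlhaus, D.~S. Johnson, C.~H. Papadimitriou, P.~D. Seymour, and M.~Yannakakis. The complexity of multiterminal cuts. \emph{SIAM Journal on Computing}, 23(4), 1994.

\bibitem{dolev} D.~Dolev. The Byzantine generals strike again. \emph{Journal of Algorithms}, 3(1), 1982.

\bibitem{fawzi} H.~Fawzi, P.~Tabuada, and S.~Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. \emph{IEEE Transactions on Automatic Control}, 59(6), 2014.

\bibitem{ganesh} S.~Ganesh, A.~Reiffers-Masson, and G.~Thoppe. Online learning with adversaries: A differential-inclusion analysis. In \emph{IEEE Conference on Decision and Control}, 2023.

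\bibitem{halder} V.~Halder, A.~Reiffers-Masson, A.~A\"issa-El-Bey, and G.~Thoppe. Robustness to sparse adversarial corruption in arbitrary linear measurements: Beyond exact recovery. arXiv:2510.24215.

\bibitem{hirt} M.~Hirt and U.~Maurer. Player simulation and general adversary structures in perfect multiparty computation. \emph{Journal of Cryptology}, 13(1), 2000.

\bibitem{ma} L.~Ma, T.~He, K.~K. Leung, A.~Swami, and D.~Towsley. Inferring link metrics from end-to-end path measurements: Identifiability and monitor placement. \emph{IEEE/ACM Transactions on Networking}, 22(4), 2014.

\bibitem{ma2} L.~Ma, T.~He, K.~K. Leung, A.~Swami, and D.~Towsley. Monitor placement for maximal identifiability in network tomography. In \emph{IEEE INFOCOM}, 2014.

\bibitem{mao} Y.~Mao, A.~Mitra, S.~Sundaram, and P.~Tabuada. On the computational complexity of the secure state-reconstruction problem. \emph{Automatica}, 136, 2022. arXiv:2101.01827.

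\bibitem{nagamochi} H.~Nagamochi, T.~Ishii, and H.~Ito. Minimum cost source location problem with vertex-connectivity requirements in digraphs. \emph{Information Processing Letters}, 80(6), 2001.

\bibitem{nemirovsky} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{ren} W.~Ren and W.~Dong. Robust network tomography: $k$-identifiability and monitor assignment. In \emph{IEEE INFOCOM}, 2016.

\bibitem{roy} N.~Roy, V.~Halder, G.~Thoppe, A.~Reiffers-Masson, M.~Dhanakshirur, Naman, and A.~Azor. Tight convergence rates for online distributed linear estimation with adversarial measurements. arXiv:2604.06282, 2026.

\bibitem{siegel} A.~F. Siegel. Robust regression using repeated medians. \emph{Biometrika}, 69(1), 1982.

\bibitem{tati} S.~Tati, S.~Silvestri, T.~He, and T.~La~Porta. Robust network tomography in the presence of failures. In \emph{IE
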